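# Efficient Source Codes of Optimal Rate for Distributed Mean Estimation in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quantization of a vector $x\in\mathbb R^n$ for a receiver that already holds a nearby vector $y$, unknown to the sender. This is the basic step of distributed mean estimation. Closeness and accuracy are measured in two arbitrary norms, with unit balls $K$ and $T$, given by evaluation oracles. Every code needs $\log_2 N(K,T)$ bits, where $N(K,T)$ is the covering number. For general norms, the known codes that come within $O(n)$ bits of this bound take exponential time.

We construct a code with $\log_2 N(K,T)+O(n)$ bits whose setup, encoder and decoder run in polynomial time. Its guarantee holds for all admissible pairs $(x,y)$ simultaneously. The code halves the dimension repeatedly, using random subspaces and convex programs. We show that the additive $O(n)$ term is unavoidable with subexponentially many oracle calls. As a consequence, we obtain unbiased distributed mean estimation with order-optimal communication, in polynomial time and in every norm. Without side information, we also attain the Rogers–Zong covering bound up to a factor $1+\eta$ in the number of bits, for any fixed $\eta>0$.

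## 1 Introduction

Distributed learning algorithms spend much of their communication on averaging vectors held by different workers [1]. These vectors, such as gradients or local models, are often much closer to each other than to the origin. A server can therefore use its own vector $y$ as side information when it decodes a worker's vector $x$, although the worker does not know $y$ [2], [3].

The relevant geometry is often not Euclidean. Mirror descent measures gradient errors in a dual norm [4], and a preconditioner must be accurate in the spectral norm. A linear model deployed on a domain $\mathcal A$ must be accurate in the norm $\sup_{a\in\mathcal A}|\langle a,\cdot\rangle|$. We answer the following question: *Can the optimal number of bits be attained in polynomial time, whatever the norm?*

A *body* is a compact, origin-symmetric convex set with nonempty interior, and $\|\cdot\|_K$ is the norm whose unit ball is $K$. Logarithms are in base 2.

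**Definition 1 (Codes).** Let $K,T\subset\mathbb R^n$ be bodies. A **$(K,T)$-code** of length $b$ is a pair of maps $\mathsf E:\mathbb R^n\to\{0,1\}^b$ and $\mathsf D:\{0,1\}^b\times\mathbb R^n\to\mathbb R^n$ such that
$$\|x-y\|_K\le 1\quad\Longrightarrow\quad\|\mathsf D(\mathsf E(x),y)-x\|_T\le 1. \tag{1}$$
The code is **consistent** if all such $y$ give the same output, denoted $\mathsf Q(x)$. A **plain** code is one for which (1) is required only at $y=0$.

Let $N(K,T)$ be the least number of translates of $T$ that cover $K$. Taking $y=0$ shows that every code, even a plain one, satisfies
$$b\ \ge\ \log N(K,T). \tag{2}$$

The main special case has a single norm and relative error $\epsilon\le1$. Then $T=\epsilon K$ and $\epsilon^{-n}\le N(K,T)\le(3/\epsilon)^n$. So a budget of $R=b/n$ bits per dimension forces an error of at least $2^{-R}$.

Davies et al. [2] obtained error $O(2^{-R})$ from lattices whose covering and packing radii are comparable. Such lattices exist in every norm [5], but the known general algorithms for constructing and using them take exponential time [6]. The standard efficient alternative replaces $K$ by an ellipsoid and quantizes coordinates. Its error is $\mathrm{poly}(n)\,2^{-R}$, so it needs $R\gtrsim\log n$ before it improves on sending nothing. We obtain error $O(2^{-R})$ in polynomial time, with a constant that depends on neither the dimension nor the norm.

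### 1.1 Our Contributions

(i) We propose **Recursive Subspace Coding (RSC)**, a consistent $(K,T)$-code of length $\log N(K,T)+O(n)$ that runs in polynomial time for every pair of norms (Thm. 1).

(ii) We show that an additive loss of order $n$ is necessary with subexponentially many oracle calls (Thm. 2). The worst-case price of polynomial time is therefore $\Theta(n)$ bits.

(iii) For plain codes with shared randomness, we attain the Rogers–Zong bound up to a factor $1+\eta$. This gives covering efficiency arbitrarily close to 1 in every norm (Thm. 3).

(iv) We make **RSC** exactly unbiased while keeping its length fixed (Thm. 4). We then obtain polynomial-time mean estimation with order-optimal communication in every norm (Thm. 5).

### 1.2 Significance and Related Work

**Quantization for Distributed Learning.** Compression with side information goes back to Wyner and Ziv [7], and nested lattices are its classical tool [8]. Davies et al. [2] brought it to mean estimation with worst-case inputs. Because their optimal lattices are impractical, they also gave a Euclidean scheme based on a rotated cubic lattice, which loses a logarithmic factor in the squared error. Mayekar, Suresh and Tyagi [3] gave efficient Euclidean schemes with nearly optimal mean squared error.

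Without side information, redundant frames give dimension-free Euclidean error [9], [10], and [4] treats $\ell_p$ geometries. To our knowledge, no polynomial-time code with $O(n)$ bits and constant relative error was known for general norms, even without side information.

| Scheme | Norm | Side information | Bits for relative error $\epsilon$ | Time |
|---|---|---|---|---|
| Ellipsoidal rounding | any | yes | $n\log\frac1\epsilon+O(n\log n)$ | polynomial |
| Lattices [2], [5], [6] | any | yes | $n\log\frac1\epsilon+O(n)$ | exponential |
| Rotated cubic lattice [2] | $\ell_2$ | yes | $n\log\frac1\epsilon+O(n\log\log n)$ | polynomial |
| Redundant frames [9], [10] | $\ell_2$ | no | $O(n\log\frac2\epsilon)$ | polynomial |
| **RSC** | **any** | **yes** | $n\log\frac1\epsilon+O(n)$ | **polynomial** |

*Table 1: Comparison of codes for a single norm. The rotated cubic lattice succeeds with high probability on each fixed input.*

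**Random Subspaces and Convex Geometry.** We use Milman's M-ellipsoids [12]. Dadush, Peikert and Vempala [13] used them algorithmically, by enumerating an exponentially large covering. Our task is to locate and name one member of such a covering without enumerating it.

Lemma 2 is a known consequence of the M-position and the volume ratio theorem [14], [15]. Each of its two uses has a precedent:

- Recovering a point of a convex set from linear measurements is standard in compressed sensing [16].
- Minimizing a norm over a random affine subspace before quantizing is used for $\ell_\infty$ in [10], building on [9], [11].

Our Euclidean code combines modulo measurements [17] with the uncertainty principle for frames [9]. The new ingredients are its contracting decoder and the two recursions, which reduce arbitrary norms to the Euclidean case at a total cost of $O(n)$ bits.

## 2 Sensing and Shaping Subspaces

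Write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. We are given oracles for $\|\cdot\|_K$ and $\|\cdot\|_T$, and a number $L\ge1$ with $2^{-L}B\subset K,T\subset 2^LB$.

*Polynomial time* means $\mathrm{poly}(n,L)$ oracle calls and operations on real numbers, including rounding, Gaussian sampling and singular value decompositions. A code is *set up* once, independently of the inputs, and its description is known to both parties.

We use two standard algorithmic facts. They apply to sums, sections and linear images of our bodies, and to intersections of their translates with boxes.

- **(F1)** [19]. A Lipschitz convex function that can be evaluated to any accuracy can be minimized over a ball, deterministically, to additive error $\xi$. The time is polynomial in the dimension and in the logarithms of $1/\xi$, the radius and the Lipschitz constant.
- **(F2)** [19], [20]. Let $Z\subset2^LB$ be convex, with a weak separation oracle. In time $\mathrm{poly}(n,L,\log\frac1v,\log\frac1\xi)$ and with failure probability $\xi$, one can either certify $\mathrm{vol}(Z)\le v$ or do all of the following: sample within total variation $\xi$ of the uniform distribution on $Z$, estimate its volume within a factor $1.1$, and estimate its covariance within a factor $2$.

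We also use two elementary bounds for bodies $S,M,G$:
$$N(S,G)\le N(S,M)\,N(M,G),\qquad N(S,G)\le\frac{\mathrm{vol}(S+G/2)}{\mathrm{vol}(G/2)}. \tag{3}$$

The lemmas below are stated in dimension $k$, since they will be applied recursively.

**Lemma 1 (M-ellipsoids).** There is an absolute constant $A\ge1$ with the following property. For any body $K\subset\mathbb R^k$, one can compute in polynomial time an ellipsoid $\mathcal E$ such that, with probability at least $1-2^{-k}$,
$$\mathrm{vol}(K+\mathcal E)\le A^k\,\mathrm{vol}(K\cap\mathcal E),\qquad \frac{\mathcal E}{3\sqrt k}\subset K\subset3\sqrt k\,\mathcal E. \tag{4}$$
In that case, for all $t\ge1$,
$$\max\{N(tK,\mathcal E),\,N(t\mathcal E,K)\}\le(2At)^k. \tag{5}$$

We call an ellipsoid satisfying (4) an *M-ellipsoid* of $K$. The norms of $K$ and $\mathcal E$ may still differ by a factor of order $\sqrt k$. A random subspace of half the dimension accounts for this difference, in two dual senses.

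**Definition 2 (Sensing and shaping).** Let $H\subset\mathbb R^k$ be a subspace with orthogonal projection $P$. It is **$\kappa$-sensing** for $K$ if
$$|v|\le\kappa\max\{\|v\|_K,\,|Pv|\}\quad\text{for all }v. \tag{6}$$
It is **$\kappa$-shaping** for $K$ if
$$\min_{f\in H}\max\{\|v-f\|_K,\,|v-f|\}\le\kappa|v|\quad\text{for all }v. \tag{7}$$

**Lemma 2 (Random subspaces).** There is an absolute constant $\kappa\ge1$ with the following property. Let $k\ge2$, and suppose that $B$ is an M-ellipsoid of $K\subset\mathbb R^k$. Then a uniformly random subspace of dimension $\lceil k/2\rceil$ is both $\kappa$-sensing and $\kappa$-shaping for $K$, with probability at least $1-2^{1-k}$.

The proofs are in Apps. A and B.

### 2.1 Euclidean Codes

We need two codes for ellipsoids. The first lets the two parties agree exactly on a point near $x$.

**Lemma 3 (Euclidean agreement).** A polynomial-time setup, which fails with probability at most $2^{-k}$, gives for every $r>0$ a consistent $(rB,2rB)$-code in $\mathbb R^k$ of length $O(k)$. Encoding and decoding take $O(k^2\log(2k))$ operations.

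The worker sends the rounded coefficients of $x$ in a random redundant frame, modulo a constant. Rounding the coefficients of $y$ does not recover all of them, because some coefficients of $x-y$ can exceed the modulus. However, the message defines a map that is a contraction on all of $x+rB$. The worker iterates this map from $x$ and the server iterates it from $y$, and their iterates merge. Details are in App. C.

**Lemma 4 (Plain codes for ellipsoids).** For any two ellipsoids $\mathcal G,\mathcal G'\subset\mathbb R^k$, there is a polynomial-time plain $(\mathcal G,\mathcal G')$-code of length at most $\log N(\mathcal G,\mathcal G')+4k$.

This is scalar quantization along common principal axes (App. D).

## 3 Recursive Subspace Coding

### 3.1 Proposed Coding Strategy

**RSC** has two stages.

- **Anchor** is a consistent code from an arbitrary body to an ellipsoid. It first transmits the projection of $x$ onto a sensing subspace. The server uses this projection to turn $y$ into Euclidean side information.
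- **Refine** is a plain code from an ellipsoid to an arbitrary body. It quantizes in the Euclidean norm, moves the harmful part of the error into a shaping subspace, and transmits that part.

Each stage calls itself once, in half the dimension. Below, $n$ is the original dimension, $k$ is the current one, and $\mathcal G$ is an ellipsoid. A call is *terminal* if $k\le2\sqrt n$.

> **Algorithm 1: Anchor$(K,\mathcal G)$, with input $x$ and side information $y$**
>
> **Setup.** Choose coordinates in which $B$ is an M-ellipsoid of $K$. In a terminal call, set $r=3\sqrt k$. Otherwise set $r=3\kappa$, draw $H$ as in Lemma 2, and set up Anchor$(PK,PB)$ in $H$.
>
> **Worker.**
> 1. Unless the call is terminal, encode $Px$ with Anchor$(PK,PB)$.
> 2. Encode $x$ with the $(rB,2rB)$-code of Lemma 3. Let $a$ be its output.
> 3. Encode $x-a$ with the $(2rB,\mathcal G)$-code of Lemma 4.
>
> **Server.**
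> 1. In a terminal call, set $y'=y$. Otherwise decode the first message with side information $Py$, obtaining $p$. Then find $y'$ with $\max\{\|y'-y\|_K,|Py'-p|\}\le2$.
> 2. Decode $a$ with side information $y'$.
> 3. Output $a$ plus the decoded value of $x-a$.

> **Algorithm 2: Refine$(\mathcal G,T)$, with input $v\in\mathcal G$**
>
> **Setup.** Choose coordinates in which $B$ is an M-ellipsoid of $T$. In a terminal call, set $r=1/(3\sqrt k)$. Otherwise set $r=1/(4\kappa)$, draw $H$ as in Lemma 2, and set up Refine$(B\cap H,\frac12T\cap H)$ in $H$.
>
> **Worker.**
> 1. Encode $v$ with the $(\mathcal G,rB)$-code of Lemma 4. Let $v_1$ be its output and let $e=v-v_1$.
> 2. Unless the call is terminal, find $f\in H$ with $\max\{\|e-f\|_T,|e-f|\}\le\frac12$. Encode $f$ with Refine$(B\cap H,\frac12T\cap H)$.
>
> **Server.** Output $v_1$, plus the decoded value of $f$ if the call is not terminal.

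To code for a pair $(K,T)$, compute an M-ellipsoid $\mathcal E$ of $K$. **RSC** encodes $x$ with Anchor$(K,\mathcal E)$, whose output is $\mathsf Q_1(x)$. It then encodes $x-\mathsf Q_1(x)$ with Refine$(\mathcal E,T)$. The server adds the two outputs.

**Theorem 1 (Rate and complexity of RSC).** There is an absolute constant $C$ such that the following holds for all bodies $K,T\subset\mathbb R^n$. Except with probability $O(2^{-\sqrt n})$ over the setup, **RSC** is a consistent $(K,T)$-code of length
$$b\le\log N(K,T)+Cn.$$
The setup, encoder and decoder run in polynomial time. The encoder and decoder are deterministic.

The proof is in App. E. The only randomness is in the setup, so the guarantee also covers inputs that depend on earlier outputs, as they do in an iterative learning algorithm.

### 3.2 Optimality and Covering Efficiency

By (2), **RSC** is within $Cn$ bits of every code, efficient or not. For efficient codes, the order of this loss cannot be reduced.

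**Theorem 2 (The price of efficiency).** For a unit vector $u\in\mathbb R^n$, let $K_u=\mathrm{conv}(B\cup\{\pm4u\})$, and let $T=2B$. Then $\log N(K_u,T)\le2$.

Consider any plain scheme of length $b$ with shared randomness and an unrestricted encoder. Suppose that its setup and decoder access $K_u$ through at most $q$ oracle calls in total. If (1) holds at $y=0$ with probability at least $1/2$ for every $u$ and every $x\in K_u$, then
$$b\ \ge\ n/23-\log(q+1)-2.$$

The proof (App. F) uses the hidden-direction construction familiar from oracle lower bounds for the diameter [21].

Without side information, we can also control the constant. Put $V=\mathrm{vol}(K+T)/\mathrm{vol}(T)$. The classical existence bound of Rogers and Zong [22] is $\log N(K,T)\le\log V+O(\log(2n))$.

**Theorem 3 (The Rogers–Zong bound in polynomial time).** For every $\eta\in(0,1)$, there is a plain scheme with shared randomness that runs in time $(2nL)^{O(1/\eta)}$ and has length
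$$b\le(1+\eta)\log V+O\big(\eta^{-1}\log(2nL)\big).$$
For each $x\in K$, its output lies in $x+T$ with probability at least $1-2^{-n}$.

This scheme (App. G) is separate from **RSC**. As in relative entropy coding [18], the worker repeatedly sends the index of one of several shared random candidates.

For $T=\epsilon K$, the *covering efficiency* $\epsilon2^{b/n}$ is at least 1 by (2). Thm. 1 bounds it by an absolute constant. Since $V=(1+1/\epsilon)^n$, Thm. 3 bounds it by
$$(1+\epsilon)(1+1/\epsilon)^\eta(1+o(1))$$
for fixed $\epsilon,\eta$ and $L=\mathrm{poly}(n)$. This is arbitrarily close to 1 when $\epsilon$, and then $\eta$, are chosen small.

## 4 Proposed Estimation Algorithms

### 4.1 Unbiased Quantization

Stochastic optimization methods usually need unbiased estimates. To obtain them, the worker runs error feedback [23] locally on the fixed vector $x$. It transmits only one randomly chosen step of this simulation, together with $n$ bits that cancel the remaining bias.

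**Theorem 4 (Unbiased RSC).** Thm. 1 also holds, with a larger constant $C$, for a code whose encoder uses private randomness and whose output $\hat x$ has the following properties. Whenever $\|x-y\|_K\le1$, the output does not depend on $y$, it always satisfies $\|\hat x-x\|_T\le1$, and $\mathbb E\hat x=x$.

The proof is in App. H.

### 4.2 Mean Estimation with Multiple Workers

Consider $m\ge2$ workers with vectors satisfying $\|x_i-x_j\|_K\le\Delta$ for all $i,j$. The vectors themselves may be arbitrarily large. As in [2], all workers must output a common estimate of $\mu=\frac1m\sum_ix_i$.

> **Algorithm 3: RSC-Mean, with accuracy $0<\epsilon\le\Delta$**
>
> **Setup.** Construct the unbiased $(2\Delta K,\frac\epsilon2K)$-code of Thm. 4. Worker 1 acts as the server.
> 1. Each worker $i\ge2$ encodes $x_i$. The server decodes it with side information $x_1$.
> 2. The server averages $x_1$ and the decoded vectors. It encodes the average and broadcasts the message.
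> 3. Each worker $i$ decodes the broadcast with side information $x_i$.

**Theorem 5 (RSC-Mean guarantee).** For every norm, **RSC-Mean** runs in polynomial time. Except with probability $O(2^{-\sqrt n})$ over the setup, each message has $n\log(\Delta/\epsilon)+O(n)$ bits, and on every admissible input all workers output the same $\hat\mu$, with
$$\mathbb E\hat\mu=\mu,\qquad\|\hat\mu-\mu\|_K\le\epsilon.$$
Conversely, suppose that in some protocol a worker receives $b$ bits and has error at most $\epsilon$ with probability at least $1/2$ on every admissible input. Then $b\ge n\log\frac{\Delta}{2\epsilon}-1$.

The proof is in App. I. For $\epsilon\le\Delta/8$, the total communication $\Theta(mn\log(\Delta/\epsilon))$ is therefore optimal up to a constant factor.

If the $x_i$ are stochastic gradients and $K$ is the dual unit ball, then $\hat\mu$ is again an unbiased stochastic gradient, with added noise of dual norm at most $\epsilon$. The number of bits depends on how much the workers disagree, and not on the size of the gradients.

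## 5 Conclusions

For every pair of norms, quantization with side information can be done in polynomial time within $O(n)$ bits of the metric entropy. The order of this overhead is optimal in the oracle model. This removes the computational gap in communication-optimal mean estimation.

The results are asymptotic. The constant in Thm. 1 is large, and the algorithms call general-purpose convex solvers, so we do not claim that they are practical. We leave open whether the sharper rate of Thm. 3 can be attained efficiently with side information.

# Appendices

## A Proof of Lemma 1: M-ellipsoids

Let $\Sigma$ be the covariance of the uniform distribution on $K$. We use two published results.

- The slicing theorem [24] gives $(\det\Sigma)^{1/2}\le C_0^k\,\mathrm{vol}(K)$ for an absolute constant $C_0$.
- By [25], $\Sigma^{1/2}B\subset K\subset(k+1)\Sigma^{1/2}B$.

Use (F2) to compute $\hat\Sigma$ with $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$, and set
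$$\mathcal E=\{v:\ v^\top\hat\Sigma^{-1}v\le4k\}.$$
Then $\sqrt{2k}\,\Sigma^{1/2}B\subset\mathcal E\subset\sqrt{8k}\,\Sigma^{1/2}B$, which gives the inclusions in (4).

Put $M=K\cap\mathcal E$. For $X$ uniform on $K$ we have $\mathbb E\,X^\top\hat\Sigma^{-1}X\le2k$. Markov's inequality gives $\mathrm{vol}(M)\ge\frac12\mathrm{vol}(K)$. Since $\mathrm{vol}(B)\le(2\pi e/k)^{k/2}$, the slicing theorem gives $\mathrm{vol}(\mathcal E)\le C_1^k\,\mathrm{vol}(K)$ for an absolute constant $C_1\ge1$.

By (3), $N(K,M)\le3^k\,\mathrm{vol}(K)/\mathrm{vol}(M)\le2\cdot3^k$. Likewise, $N(\mathcal E,M)\le2(3C_1)^k$. Adding the two coverings gives a covering of $K+\mathcal E$ by translates of $2M$. Therefore
$$\mathrm{vol}(K+\mathcal E)\le4(18C_1)^k\,\mathrm{vol}(M),$$
and we may take $A=72C_1$.

Finally, (3) gives $N(tK,\mathcal E)\le(2t)^k\,\mathrm{vol}(K+\mathcal E)/\mathrm{vol}(\mathcal E)\le(2At)^k$. The same argument applies with $K$ and $\mathcal E$ exchanged. ∎

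## B Proof of Lemma 2: Random Subspaces

The volume ratio theorem ([14]; see [15, §5.5]) states the following. Let $G\supset B$ be a body in $\mathbb R^k$ with $\mathrm{vol}(G)\le A^k\mathrm{vol}(B)$, and let $F$ be a uniformly random subspace of dimension $j<k$. With probability at least $1-2^{-k}$,
$$G\cap F\subset(cA)^{k/(k-j)}B,$$
where $c\ge1$ is an absolute constant.

Take $F=H^\perp$, so that $j=\lfloor k/2\rfloor$ and the exponent is at most 2. Put $\kappa_0=(cA)^2$ and $\kappa=\kappa_0+1$.

*Sensing.* By (4), the theorem applies to $G=K+B$. Given $v$, let $t=\max\{\|v\|_K,|Pv|\}$. Then $v-Pv\in t(K+B)\cap F$, so $|v-Pv|\le\kappa_0t$. Hence $|v|\le\kappa t$.

*Shaping.* Let $G$ be the polar body of $K\cap B$. It contains $B$. The Blaschke–Santaló inequality and (4) give
$$\mathrm{vol}(G)\le\frac{\mathrm{vol}(B)^2}{\mathrm{vol}(K\cap B)}\le A^k\,\mathrm{vol}(B).$$
So the theorem gives $G\cap F\subset\kappa_0B$. Taking polars inside $F$ yields $B\cap F\subset\kappa_0P_F(K\cap B)$, where $P_F$ is the projection onto $F$. Thus every $v$ has the same projection onto $F$ as some $v'\in\kappa_0|v|(K\cap B)$. The vector $f=v-v'$ lies in $H$ and witnesses (7).

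A union bound over the two events completes the proof. ∎

## C Proof of Lemma 3: Euclidean Agreement

By scaling, assume $r=1$.

**The frame.** Let $\ell=512k$, and let $U\in\mathbb R^{\ell\times k}$ consist of $k$ columns of a Haar orthogonal matrix, so that $U^\top U=I$. Write $U_S$ for the rows indexed by $S$. We claim that, with probability at least $1-2^{-k}$,
$$\|U_S\|_{\rm op}\le\tfrac12\quad\text{whenever }|S|\le k. \tag{8}$$

It suffices to treat $|S|=k$. Take $\frac14$-nets of the unit spheres of $\mathbb R^S$ and $\mathbb R^k$, each of size at most $9^k$. Then $\|U_S\|_{\rm op}\le2\max\langle u,Uv\rangle$, with the maximum over net points. Since $Uv$ is uniform on the sphere, each inner product exceeds $\frac14$ with probability at most $e^{-\ell/32}$. There are at most $(512e)^k$ sets $S$. The failure probability is therefore at most $(512e\cdot81\cdot e^{-16})^k\le2^{-k}$.

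**The message.** Let $s=\ell^{-1/2}$ and $h=64s$. The worker rounds $Ux$ to the nearest $w\in s\mathbb Z^\ell$, so that $|w-Ux|\le\frac12$. It sends $w/s$ modulo 256, using $8\ell$ bits. This determines $w$ modulo $4h$.

Let $g$ be the $4h$-periodic function with $g(t)=t$ on $[-h,h]$ and $g(t)=2h-t$ on $[h,3h]$. Applying $g$ coordinatewise, both parties can evaluate
$$\Phi(z)=z+U^\top g(w-Uz).$$
The function $\psi(t)=t-g(t)$ is 2-Lipschitz and vanishes on $[-h,h]$, and
$$\Phi(z)=U^\top w-U^\top\psi(w-Uz). \tag{9}$$

**Contraction.** If $z\in x+B$, then $|w-Uz|\le\frac32$. So at most $9/(4h^2)\le k/2$ coordinates of $w-Uz$ exceed $h$ in magnitude. For $z,z'\in x+B$, the vector $\psi(w-Uz)-\psi(w-Uz')$ is therefore supported on a set $S$ with $|S|\le k$. By (8) and (9),
$$|\Phi(z)-\Phi(z')|\le\|U_S\|_{\rm op}\cdot2\,|U_S(z-z')|\le\tfrac12|z-z'|.$$

Every coordinate of $w-Ux$ has magnitude at most $s/2$. Hence $\Phi(x)=U^\top w$ and $|\Phi(x)-x|\le\frac12$. It follows that $\Phi$ maps $x+B$ into itself.

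**Exact agreement.** Put $\gamma=k^{-1/2}$ and $t=\lceil\log(4\sqrt k)\rceil$. For every $y\in x+B$, the iterates satisfy $|\Phi^t(x)-\Phi^t(y)|\le\gamma/4$.

The worker rounds $\Phi^t(x)$ to the nearest $a\in\gamma\mathbb Z^k$ and sends the $k$ parities of $a/\gamma$. Each coordinate of $\Phi^t(y)$ is within $3\gamma/4$ of the corresponding coordinate of $a$. Grid points of equal parity are $2\gamma$ apart, so the server recovers $a$ exactly.

Finally, $|a-x|\le\frac12+1\le2$, and the total length is $8\ell+k=O(k)$. ∎

## D Proof of Lemma 4: Plain Codes for Ellipsoids

Choose coordinates in which $\mathcal G=B$ and $\mathcal G'=\{v:\sum_iv_i^2/\sigma_i^2\le1\}$.

Given $v\in B$, round each coordinate of $\sqrt k\,v$ toward zero, obtaining $u\in\mathbb Z^k$. Then $\sum_i|u_i|\le k$. Send each $u_i$ as a sign bit, $|u_i|$ ones and a terminating zero, and pad the result to $3k$ bits.

Each coordinate of $v-u/\sqrt k$ lies in $[-k^{-1/2},k^{-1/2}]$. For coordinate $i$, divide this interval into $\lceil1/\sigma_i\rceil$ equal cells and send the cell index. This takes at most $1+\max\{0,\log(1/\sigma_i)\}$ bits. The midpoint of the cell has error at most $\sigma_i/\sqrt k$, so the error vector lies in $\mathcal G'$.

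Projecting onto the coordinates with $\sigma_i<1$ and comparing volumes gives $N(B,\mathcal G')\ge\prod_{\sigma_i<1}\sigma_i^{-1}$. The length bound follows. ∎

## E Proof of Thm. 1: Rate and Complexity of RSC

In each recursion, the dimensions are distinct integers, all at least $\sqrt n$. The setup at dimension $k$ fails with probability $O(2^{-k})$, so the total failure probability is $O(2^{-\sqrt n})$. Assume from now on that no step fails.

**Correctness of Anchor.** We use induction on the dimension. Let $x-y\in K$. We first show that $|y'-x|\le r$. In a terminal call this follows from (4).

Otherwise $Px-Py\in PK$, so the induction hypothesis gives $|p-Px|\le1$. The convex function
$$z\mapsto\max\{\|z-y\|_K,\,|Pz-p|\}$$
is therefore at most 1 at $z=x$. By (F1), applied on the ball $y+3\sqrt k\,B$, the server finds a point $y'$ where it is at most 2. Then $\|y'-x\|_K\le3$ and $|P(y'-x)|\le3$. The sensing property (6) gives $|y'-x|\le3\kappa=r$.

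By Lemma 3, the server recovers the worker's point $a$, and $x-a\in2rB$. By Lemma 4, the output lies in $x+\mathcal G$. It does not depend on $y$, and the worker can compute it.

**Length of Anchor.** Let $\alpha(k)$ be the largest excess of the length over $\log N(K,\mathcal G)$ in dimension $k$. In a nonterminal call, the three messages cost the following.

1. The first has at most $\log N(PK,PB)+\alpha(\lceil k/2\rceil)$ bits. By (5), $N(PK,PB)\le N(K,B)\le(2A)^k$.
2. The second has $O(k)$ bits.
3. The third has at most $\log N(2rB,\mathcal G)+4k$ bits. By (3) and (5), $N(2rB,\mathcal G)\le(4Ar)^kN(K,\mathcal G)$.

Since $r=3\kappa$ is an absolute constant,
$$\alpha(k)\le\alpha(\lceil k/2\rceil)+O(k). \tag{10}$$
A terminal call has no first message and has $r=3\sqrt k$. Its excess is $O(k\log(2k))=O(n)$. Nonterminal calls have $k\ge3$, so $\lceil k/2\rceil\le2k/3$. Summing the geometric series gives $\alpha(n)=O(n)$.

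**Correctness of Refine.** Lemma 4 gives $|e|\le r$. In a terminal call, $rB\subset T$ by (4), and we are done.

Otherwise, by the shaping property (7), the minimum over $f\in H$ of $\max\{\|e-f\|_T,|e-f|\}$ is at most $\kappa r=\frac14$. By (F1), the worker finds a point $f$ where it is at most $\frac12$. Then $|f|\le\frac12+r\le1$, so the recursive call is valid. By induction it returns $\hat f$ with $\|f-\hat f\|_T\le\frac12$. Hence
$$\|v-v_1-\hat f\|_T\le\|e-f\|_T+\|f-\hat f\|_T\le1.$$

**Length of Refine.** The first message has at most $\log N(\mathcal G,rB)+4k$ bits. By (3) and (5), $N(\mathcal G,rB)\le(2A/r)^kN(\mathcal G,T)$.

If a translate of $T/4$ contains a point $z\in H$, then its intersection with $H$ lies in $z+(\frac12T\cap H)$. Hence
$$N(B\cap H,\tfrac12T\cap H)\le N(B,T/4)\le(8A)^k.$$
The excess of the length over $\log N(\mathcal G,T)$ therefore obeys the recurrence (10), with the same terminal bound. It is $O(n)$.

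**Composition.** Anchor$(K,\mathcal E)$ has length $O(n)$, by (5), and it leaves a residual in $\mathcal E$ that the worker knows. Refine$(\mathcal E,T)$ has length at most
$$\log N(\mathcal E,K)+\log N(K,T)+O(n)=\log N(K,T)+O(n).$$
The sum of the two outputs lies in $x+T$ and does not depend on $y$.

**Running time.** There are $O(\log(2n))$ calls. Every body in Anchor is the image of the original $K$ under one explicit linear map. Its norm is evaluated by a single convex program over the original oracle, so the oracle reductions do not nest as the recursion deepens. Every body in Refine is the preimage of the original $T$ under one explicit injective linear map.

By (4), each normalized body lies between balls of radii $1/(3\sqrt n)$ and $3\sqrt n$. The nonzero singular values of these linear maps therefore lie between $2^{-O(L+\log n)}$ and $2^{O(L+\log n)}$. So every use of (F1) and (F2) takes polynomial time. ∎

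## F Proof of Thm. 2: The Price of Efficiency

We have $K_u\subset B+[-4u,4u]$. This set is covered by the translates of $2B$ centered at $\pm u$ and $\pm3u$, so $N(K_u,T)\le4$.

Call a vector $z$ *uninformative* if $|\langle z,u\rangle|\le|z|/4$. Such a vector has two properties.

- First, $\|z\|_{K_u}=|z|$. For $z\ne0$, the functional $\langle z/|z|,\cdot\rangle$ is at most 1 on $K_u$, which gives one inequality. The inclusion $B\subset K_u$ gives the other.
- Second, $|z-4u|^2\ge|z|^2-2|z|+16\ge15$. So $z$ is not a valid output for the input $x=4u$.

Fix all randomness. Run the setup and the decoder on each of the $2^b$ messages, answering every oracle call with the Euclidean norm and allowing at most $q$ calls. This produces at most $2^b(q+1)$ queries and outputs, none of which depends on $u$.

Now draw $u$ uniformly from the sphere. Each of these vectors fails to be uninformative with probability at most $2e^{-n/32}$. If all are uninformative, the runs with the true oracle are identical to the simulated ones, and no message decodes to a valid output for $4u$.

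Averaging over the randomness gives $\frac12\le2^{b+1}(q+1)e^{-n/32}$. The claim follows because $(\log e)/32>1/23$. ∎

## G Proof of Thm. 3: The Rogers–Zong Bound

Put $T'=\frac n{n+1}T$, $Z_\ast=K+T'$ and $S=x+T'\subset Z_\ast$. A *cell* is the intersection of $Z_\ast$ with an axis-parallel box. For a cell $Z$, let
$$\rho(Z)=\mathrm{vol}(Z\cap S)/\mathrm{vol}(Z).$$
Then $\rho(Z_\ast)\ge1/(eV)$. We first assume exact sampling and successful estimates.

**Descents.** The cell $Z_\ast$ has depth 0. From a cell $Z$ at depth $t$, cut along coordinate $1+(t\bmod n)$ so that each side has at least a third of the volume. Draw a fresh uniform point of $Z$ and keep the side containing it. This side has depth $t+1$. A *descent* repeats this step. It does not depend on $x$.

Along a descent, $\rho$ is a martingale, and it grows by a factor of at most 3 per step.

Suppose that a side occupies a fraction $\theta$ of the width of $Z$ in the cut coordinate. It contains the copy of $Z$ scaled by $\theta$ about an extreme point in that coordinate, so $\theta^n\le2/3$. Each cut therefore shrinks that width by a factor of at most $(2/3)^{1/n}$.

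At some depth $D=O(n^2(L+\log(2n)))$, every cell has $T$-diameter at most $1/(n+1)$. If such a cell meets $S$, all its points lie in $x+T$.

**Rounds.** Set $\delta=2^{-n}$ and
$$W=56D\ln(2D/\delta),\qquad\lambda=4W^{1/\eta},\qquad J=\lceil6\lambda\ln(2D/\delta)\rceil.$$
A round starts at a cell known to both parties, of depth less than $D$, with value $\rho_0$. Fresh shared randomness defines $J$ independent descents from this cell to depth $D$.

Call a cell *good* if $\rho\ge\lambda\rho_0$, or if it has depth $D$ and $\rho\ge\rho_0/2$. Stop a descent at its first good cell, or at depth $D$ if there is none. Optional stopping gives
$$\rho_0\le\rho_0/2+3\lambda\rho_0\Pr[\text{a good cell is reached}].$$
So each descent reaches a good cell with probability at least $1/(6\lambda)$. All $J$ descents fail with probability at most $\delta/(2D)$.

The worker estimates $\rho/\rho_0$ within a factor 2 on all the cells generated. If a good cell exists, it can select a cell that either has $\rho\ge\lambda\rho_0/4$, or has depth $D$ and $\rho>0$. It sends the index of that cell, using
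$$\lceil\log(JD)\rceil\le\log(\lambda/4)+\log W=(1+\eta)\log(\lambda/4)$$
bits. If the cell has depth $D$, the server outputs the last point drawn on the way to it, which lies in the cell. Otherwise the next round starts there.

**Length.** Since $\rho\le1$, there are at most $1+\log(eV)/\log(\lambda/4)$ rounds. The total length is at most
$$(1+\eta)\big(\log(eV)+\log(\lambda/4)\big)=(1+\eta)\log V+O\big(\eta^{-1}\log(2nL)\big).$$
A constant-factor estimate of $V$ lets the parties pad to a fixed length. Each round increases the depth, so there are also at most $D$ rounds. Some round fails with probability at most $\delta/2$.

**Implementation.** The empirical median of $O(\log(1/\xi))$ uniform samples gives a valid cut, except with probability $\xi$. All cells have volume at least $3^{-D}\mathrm{vol}(Z_\ast)$. Every good cell has
$$\mathrm{vol}(Z\cap S)\ge3^{-D}\mathrm{vol}(Z_\ast)/(2eV)\ge2^{-\mathrm{poly}(n,L)}.$$
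So (F2) supplies all the samples and estimates, and the worker may discard any cell whose intersection with $S$ is certified to be smaller than this.

There are $(2nL)^{O(1/\eta)}$ such calls. Choose $\xi$ so that their failure probabilities and total variation errors sum to at most $\delta/2$. The implemented scheme can then be coupled to the ideal one, except with probability $\delta/2$. ∎

## H Proof of Thm. 4: Unbiased RSC

Let $T_0=T/3$, and let $\mathsf Q$ be the output map of the $(K+T_0,T_0)$-code from Thm. 1. By (3),
$$N(K+T_0,T_0)\le N(K,T)\,N(4T_0,T_0)\le9^nN(K,T).$$
So this code has length $\log N(K,T)+O(n)$.

Put $s=\lceil9n^{3/2}\rceil$ and $e_0=0$. For $t=1,\dots,s$, the worker computes
$$u_t=x+e_{t-1},\qquad e_t=u_t-\mathsf Q(u_t)\in T_0.$$
Then $\mathsf Q(u_t)=x+e_{t-1}-e_t$, and the average of these vectors is $x-e_s/s$.

The worker draws $\tau$ uniformly from $\{1,\dots,s\}$ and sends the message for $u_\tau$. Since $u_\tau-y\in K+T_0$, the server recovers $\mathsf Q(u_\tau)$.

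Now use coordinates in which $B$ is an M-ellipsoid of $T_0$. By (4), each coordinate of $e_s/s$ lies in $[-c,c]$, where $c=3\sqrt n/s$. The worker rounds each coordinate to $\pm c$ without bias, obtaining a vector $\zeta$, and sends the $n$ signs. Again by (4),
$$\|\zeta\|_{T_0}\le3\sqrt n\cdot c\sqrt n\le1.$$

The server outputs $\hat x=\mathsf Q(u_\tau)+\zeta$. This vector does not depend on $y$, and $\mathbb E\hat x=x$. Moreover, $\hat x-x=e_{\tau-1}-e_\tau+\zeta\in3T_0=T$. ∎

## I Proof of Thm. 5: RSC-Mean Guarantee

By (3), $N(2\Delta K,\frac\epsilon2K)\le(9\Delta/\epsilon)^n$, which gives the message length.

In step 1, $\|x_i-x_1\|_K\le\Delta$, so every decoding is valid. The server's average $\bar\mu$ is unbiased and satisfies $\|\bar\mu-\mu\|_K\le\epsilon/2$.

It follows that $\|\bar\mu-x_i\|_K\le\Delta+\epsilon/2\le2\Delta$ for every $i$. By Thm. 4, all workers decode the same $\hat\mu$, with $\mathbb E[\hat\mu\mid\bar\mu]=\bar\mu$ and $\|\hat\mu-\bar\mu\|_K\le\epsilon/2$. This proves the upper bound.

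For the converse, give the worker in question the input $0$. Give all other workers a common vector drawn uniformly from $\Delta K$. Then $\mu$ is uniform on $\frac{m-1}m\Delta K$, which contains $\frac\Delta2K$.

Once the randomness of the protocol is fixed, the worker has at most $2^b$ possible outputs. Comparing volumes, its success probability is at most $2^b(2\epsilon/\Delta)^n$. Averaging over the randomness, this quantity must be at least $\frac12$, which gives the bound. ∎
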